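# Convergence of Constant Stepsize Double Q-Learning: Ergodicity, Slow Mixing, and Tight Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double Q-learning keeps two value tables and uses each to evaluate the actions selected by the other. With a constant stepsize $\alpha$, the pair of tables is a Markov chain driven by discontinuous random operators. We study this chain in the synchronous tabular setting with effective horizon $H=1/(1-\gamma)$. Under a density condition on the rewards, it has a unique invariant distribution for every stepsize. However, it can take $e^{\Omega(H)}$ steps to forget its initial condition, even with three states. This disproves a Wasserstein contraction stated in the literature. We then show that the error after a polynomial burn-in is at most of order $\sqrt{\alpha H^5}$, up to a logarithmic factor, and that this order is attained from the zero initialization. Consequently, the worst-case number of samples per state-action pair needed for accuracy $\epsilon$ is $H^6/\epsilon^2$, up to logarithmic factors. The previous upper bound was $H^7/\epsilon^2$, and ordinary Q-learning needs $H^4/\epsilon^2$.

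## 1 Introduction

Q-learning takes a maximum over noisy estimates, and so it tends to overestimate values. Double Q-learning [5] was designed to correct this by letting one table choose the action and a second table evaluate it. The same device is widely used in deep reinforcement learning [6].

These algorithms are usually run with a constant stepsize, under which the iterates keep fluctuating. There are then two basic questions. Does the distribution of the iterates converge? And how far from the optimal action-value function $Q^*$ do the iterates remain?

For Q-learning, both answers rest on the fact that every sampled update is a contraction in the supremum norm. An update of double Q-learning is not even continuous, because an arbitrarily small change in one table can change which entry of the other is read. We show that this changes both answers. The two tables can lock into a lasting disagreement, and the disagreement can be turned into a loss at every step of the horizon.

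### 1.1 Prior Work

Van Hasselt [5] established convergence under decaying stepsizes. Xiong et al. [13] gave finite-time bounds for polynomially decaying stepsizes. Zhao et al. [15] treated constant stepsizes and proved that $\tilde O(H^7/\epsilon^2)$ synchronous iterations suffice, which is the best previous bound that we know. Weng et al. [12] compared asymptotic mean squared errors on a fixed problem, and found that suitably tuned and averaged double Q-learning matches Q-learning.

The minimax number of samples per state-action pair is $\tilde\Theta(H^3/\epsilon^2)$ [2]. Li et al. [8] proved that Q-learning needs $\tilde\Theta(H^4/\epsilon^2)$, and traced the extra factor to overestimation. This raises the question of whether double Q-learning does better.

The invariant distribution of constant stepsize Q-learning is studied in [1, 14]. Amortila et al. [1] show that its kernel contracts a Wasserstein metric by the factor $1-\alpha/H$, and they state a contraction of the same order for double Q-learning. Theorem 3.2 shows that the latter statement is false. The work closest to our examples is that of Ren et al. [10]. They found that the double estimator can have several suboptimal approximate fixed points when external approximation noise is added to the Bellman operator.

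### 1.2 Contributions

1. Under a density condition on the rewards, the chain is uniformly ergodic for every stepsize (Theorem 3.1).
2. For every stepsize, the mixing time can be exponential in $H$ (Theorem 3.2).
3. The error is $\tilde O(\sqrt{\alpha H^5})$ after $\tilde O(H/\alpha)$ steps, whether or not the chain has mixed (Theorem 3.3).
4. This order is attained from the zero initialization (Theorem 3.4), and the sample complexity is $\tilde\Theta(H^6/\epsilon^2)$ (Corollary 3.5).

Several ingredients come from earlier work. Bounding the difference of the tables before bounding their error follows [5, 13]. Splitting off a filtered noise process goes back to Tsitsiklis [11]. Our variance estimate is a form of the total variance argument of [2, 8]. Bounding an invariant distribution through a contraction with additive error, separately from proving that it exists, is as in Gupta and Haskell [4].

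### 1.3 Outline of the Paper

Section 2 defines the algorithm and Section 3 states the results. Section 4 describes the two examples behind the lower bounds. Section 5 contains the proofs, and Section 6 lists open problems.

### 1.4 Notation

The norm $\|\cdot\|$ is the supremum norm, $W_1$ is the corresponding Wasserstein distance, and $d_{TV}\in[0,1]$ is the total variation distance. The letters $c,C,H_0$ denote positive absolute constants that may change between statements. A tilde, as in $\tilde O$, hides logarithmic factors. For $i\in\{1,2\}$, we write $\bar\imath=3-i$.

## 2 Problem Formulation

### 2.1 Preliminaries

Consider a Markov decision process (MDP) with finitely many states and a finite ordered set of actions at each state. Let $N$ be the number of state-action pairs, $P$ the transition kernel, and $\gamma=1-1/H\in(0,1)$ the discount factor. The reward at $(x,a)$ takes values in $[-1,1]$ and has mean $r(x,a)$. The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*(x)=\max_aQ^*(x,a)$.

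At time $t$, the algorithm receives a reward $R_t(x,a)$ and a next state $X_t(x,a)$ for every pair. It also draws a fair coin $I_t\in\{1,2\}$. All these variables are mutually independent. Let $\mathcal F_t$ be generated by the initial condition and the draws before time $t$.

### 2.2 Iteration of Random Operators

Given tables $Q^1,Q^2$, let $\pi^i(x)$ be the first action maximizing $Q^i(x,\cdot)$, and define
$$v^i(x)=Q^{\bar\imath}(x,\pi^i(x)).$$
Double Q-learning with stepsize $\alpha\in(0,1]$ is the recursion
$$Q^i_{t+1}(x,a)=Q^i_t(x,a)+\alpha\mathbf 1_{\{I_t=i\}}\Big(R_t(x,a)+\gamma v^i_t(X_t(x,a))-Q^i_t(x,a)\Big).$$
The pair $S_t=(Q^1_t,Q^2_t)$ is a Markov chain on $\mathcal S=[-H,H]^{2N}$. We denote its kernel by $\mathfrak K$, and set
$$\eta=\alpha/2,\qquad \rho=1-\eta/H.$$

## 3 Main Results

### 3.1 Convergence in Distribution

**Assumption A.** The law of each reward dominates a positive multiple of Lebesgue measure on some interval.

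**Theorem 3.1.** [Proof in Subsection 5.2.1] *Suppose Assumption A holds. For every $\alpha\in(0,1]$, the chain has a unique invariant distribution $\vartheta$, and $\sup_{s\in\mathcal S}d_{TV}(\mathfrak K^t(s,\cdot),\vartheta)\to0$ geometrically.*

The next result shows that this convergence can be very slow.

**Theorem 3.2.** [Proof in Subsection 5.2.2] *For every $H\ge H_0$ and $\alpha\in(0,1]$, there is an MDP with three states and at most $H+2$ actions per state that satisfies Assumption A and has the following property. For some $s,s'\in\mathcal S$ and all $t\le e^{cH}$,*
$$d_{TV}\big(\mathfrak K^t(s,\cdot),\mathfrak K^t(s',\cdot)\big)\ge 0.9,\qquad W_1\big(\mathfrak K^t(s,\cdot),\mathfrak K^t(s',\cdot)\big)\ge c\sqrt\alpha\,H.$$

Fixing $\alpha$ and letting $H$ grow rules out any convergence rate of the form $(1-c\alpha/H)^t$, even with a prefactor polynomial in $H$ and $N$.

### 3.2 Concentration

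The remaining results do not use Assumption A.

**Theorem 3.3.** [Proof in Subsection 5.2.3] *Let $\delta\in(0,1/2]$ and $L=\log(N/(\alpha\delta))$, and suppose $\alpha H^5L\le c$. For every initial condition and every $T\ge C(H/\alpha)\log^2(1/\alpha)$, with probability at least $1-\delta$,*
$$\max_i\|Q^i_T-Q^*\|\le C\sqrt{\alpha H^5L}.$$
*In particular, the same bound holds under every invariant distribution.*

**Theorem 3.4.** [Proof in Subsection 5.2.4] *Let $H\ge H_0$ and $\alpha\le H^{-3}$, and let $T$ be an integer with $CH/\alpha\le T\le e^{\sqrt H}$. There is an MDP with $N\le T^C$ and a pair $(x,a)$ such that the following holds. Starting from $Q^1_0=Q^2_0=0$, with probability at least $0.9$,*
$$Q^i_t(x,a)\le Q^*(x,a)-c\min\big\{1,\sqrt{\alpha H^5}\big\}\quad\text{for both } i\text{ and all } t\in[CH/\alpha,T].$$

Both tables err in the same direction, so averaging them does not help.

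### 3.3 Sample Complexity

Each iteration uses one sample per state-action pair.

**Corollary 3.5.** [Proof in Subsection 5.2.5]

*(i) Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. For a stepsize depending only on $N,H,\epsilon,\delta$, both tables are within $\epsilon$ of $Q^*$ with probability at least $1-\delta$ at any given time*
$$T\ge C\,\frac{H^6}{\epsilon^2}\log^3\frac{NH}{\epsilon\delta}.$$

*(ii) Let $H\ge H_0$ and $e^{-\sqrt H/3}\le\epsilon\le c/\sqrt H$. There is $N\le(H/\epsilon)^C$ with the following property. For every $\alpha\in(0,1]$ and $T\le cH^6/\epsilon^2$, there is an MDP with $N$ pairs on which the algorithm, started from zero, has $\|Q^1_T-Q^*\|>\epsilon$ with probability at least $0.1$.*

## 4 Examples

### 4.1 A Latch

The states are a decision state $d$, a relay $y$, and an absorbing state $o$. The relay has one action, which leads to $d$. At $d$ there are $K=\lceil H\rceil$ *continuing* actions, which lead to $y$, and a *stop* action, which leads to $o$.

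Put $\Delta=\sqrt\alpha/24$. A continuing action has reward $-\Delta+U$, where $U$ is uniform on $[-1/2,1/2]$. Every other reward is uniform on $[-\Delta/(4H),\Delta/(4H)]$.

Because the loop has length two, the entries $Q^i(d,\cdot)$ evaluate the policy of table $\bar\imath$. Suppose table 1 stops and table 2 continues. Table 1 then sees the cost of continuing forever, which is of order $\Delta H$, so it keeps stopping. Table 2 sees only the cost $\Delta$ of continuing once. The largest of $K$ noise terms outweighs this cost, so table 2 keeps continuing.

### 4.2 A Latch with a Timer and a Ladder

The second example starts from equal tables, creates such a disagreement, and amplifies it. Its parameters are
$$K=\lceil T^{4/\kappa^4}\rceil,\qquad \beta=\frac{c_1}{\sqrt{\log K}},\qquad \theta=c_1\sqrt{\alpha H},\qquad \Delta=\kappa\theta,\qquad \Lambda=\Delta H,$$
where the absolute constants $\kappa$, $c_1$, and $M$ (below) are chosen in the proof. Let $n=\lfloor H\rfloor$. The stop action is last in the order at $d$.

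| State | Action | Reward | Next state |
|---|---|---|---|
| $u_\pm$ | single | $\pm\beta$ | $u_\pm$ |
| $d$ | continue $k\in\{1,\dots,K\}$ | $0$ | $y$ with probability $\gamma$; each of $u_\pm$ with probability $1/(2H)$ |
| $d$ | stop | $M\Delta-(M-1)\Lambda$ | $z_1$ |
| $y$ | single | $0$ | $d$ |
| $z_1$, $z_2$ | single | $M\Delta\pm1/2$, with a fair sign | $z_2$, $z_1$ respectively |
| $\ell_0$ | single | $0$ | $\ell_0$ |
| $\ell_j$, $1\le j\le n$ | pass | $0$ | $\ell_{j-1}$ |
| $\ell_j$, $1\le j\le n$ | two exits | $-j\Lambda/10$ | $d$ for one exit, $y$ for the other |

The exit rewards may exceed one in magnitude. We rescale all rewards at the end of the proof.

The states $z_1,z_2$ form a *timer*. They make the estimate of the stop action negative at first, after which it rises slowly to its true value $\Lambda$. Their reward noise makes one table stop before the other, which sets the latch. From then on, one table values $(d,y)$ at about $(\Lambda,0)$ and the other at about $(0,\Lambda)$.

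The states $\ell_j$ form a *ladder*. At each rung, each table selects the exit that the other values poorly. This lowers the estimate of passing at the next rung, so that an even worse exit is selected there. The final error is of order $\Lambda H\asymp\sqrt{\alpha H^5}$.

## 5 Properties of the Recursion

### 5.1 Basic Estimates

Besides Hoeffding's inequality, we use the following standard facts.

- *Bernstein–Freedman* [3]. A martingale that starts at zero, has increments bounded by $B$, and has total conditional variance at most $V$ exceeds $u$ with probability at most $\exp(-u^2/(2V+2Bu/3))$.
- *Kolmogorov's lower bound* [7, Lemma 8.1]. For each $\varepsilon>0$ there is $A$ with the following property. Let $Y$ be a sum of independent centered variables bounded by $B$, with $\operatorname{Var}Y=1$. If $u\ge A$ and $uB\le1/A$, then $\mathbb P(Y>u)\ge e^{-(1+\varepsilon)u^2/2}$.
- *Paley–Zygmund.* A linear combination $Y$ of independent fair signs, or of independent centered uniform variables, has $\mathbb EY^4\le3\sigma^4$, where $\sigma^2=\mathbb EY^2$. Hence $\mathbb P(Y\ge\sigma/2)=\mathbb P(Y\le-\sigma/2)\ge3/32$.
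- *Berry–Esseen.* A linear combination of independent fair signs with variance $\sigma^2$ and coefficients bounded by $B$ lies in a given interval of length $l$ with probability $O((l+B)/\sigma)$.

**Lemma 5.1.** *For any two tables and any state $x$:*

*(i) $|v^1(x)-v^2(x)|\le\max_{a\in\{\pi^1(x),\pi^2(x)\}}|Q^1(x,a)-Q^2(x,a)|$.*

*(ii) $|v^i(x)-\max_aQ^i(x,a)|\le\|Q^1-Q^2\|$.*

*(iii) If both tables are within $e$ of $Q$, then $Q(x,\pi^i(x))\ge\max_aQ(x,a)-2e$ and $|v^i(x)-\max_aQ(x,a)|\le3e$.*

**Proof:** The difference $v^2(x)-v^1(x)=Q^1(x,\pi^2)-Q^2(x,\pi^1)$ lies between $(Q^1-Q^2)(x,\pi^2)$ and $(Q^1-Q^2)(x,\pi^1)$. The other claims follow directly from the definitions. ∎

The next lemma averages out the coin and the samples. Consider an adapted scalar sequence
$$Y_{t+1}=Y_t+\alpha\mathbf 1_{\{I_t=i\}}(U_t-Y_t),$$
whose bounded, $\mathcal F_{t+1}$-measurable *target* $U_t$ is conditionally independent of $I_t$ given $\mathcal F_t$. Define its *smooth part* by
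$$\bar Y_0=Y_0,\qquad \bar Y_{t+1}=(1-\eta)\bar Y_t+\eta\,\mathbb E[U_t\mid\mathcal F_t].$$
For example, $\bar Q^i_{t+1}=(1-\eta)\bar Q^i_t+\eta(r+\gamma Pv^i_t)$.

**Lemma 5.2.** *Let $A_t\in\mathcal F_t$ be events on which $|U_t-Y_t|\le b$ and $\mathbb E[(U_t-Y_t)^2\mid\mathcal F_t]\le\sigma^2$. Fix $t$ and $L>0$. Outside an event of probability $2e^{-L}$, if $A_0,\dots,A_{t-1}$ hold, then*
$$|Y_t-\bar Y_t|\le2\sigma\sqrt{\alpha L}+\alpha bL.$$

**Proof:** We have $Y_t-\bar Y_t=\sum_{s<t}\eta(1-\eta)^{t-1-s}\xi_s$, where
$$\xi_s=2\cdot\mathbf 1_{\{I_s=i\}}(U_s-Y_s)-\mathbb E[U_s-Y_s\mid\mathcal F_s].$$
Replace $\xi_s$ by $\xi_s\mathbf 1_{A_s}$. The resulting martingale has increments at most $3\alpha b/2$ and total conditional variance at most $\alpha\sigma^2$. Apply Freedman's inequality. ∎

**Lemma 5.3.** *Let $\gamma_1,\gamma_2\in[\gamma^2,\gamma]$ and $|f_t|,|f_t'|\le w$, and suppose*
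$$p_{t+1}=(1-\eta)p_t+\eta(\gamma_1q_t+f_t),\qquad q_{t+1}=(1-\eta)q_t+\eta(\gamma_2p_t+f'_t).$$
*Then $\max(|p_t|,|q_t|)\le\rho^t\max(|p_0|,|q_0|)+wH$. If also $|p_0|,|q_0|\le2wH$, then*
$$|q_t-p_t|\le(1-2\eta)^t|q_0-p_0|+O(w),\qquad |p_{t+1}-p_t|\le\eta\big(|q_t-p_t|+O(w)\big).$$

**Proof:** In one step, the maximum is multiplied by at most $\rho$ and increased by at most $\eta w$. This gives the first bound. Under the additional hypothesis, $|p_t|,|q_t|\le3wH$, so replacing $\gamma_1,\gamma_2$ by one changes the forcing terms by $O(w)$. Hence $q_{t+1}-p_{t+1}=(1-2\eta)(q_t-p_t)+O(\eta w)$ and $p_{t+1}-p_t=\eta(q_t-p_t)+O(\eta w)$. ∎

**Lemma 5.4.** *Let $m^i_t$ be the entries, started from zero, at an absorbing state with one action and reward one. They depend only on the coins and are nondecreasing in $t$. Moreover,*
$$\mathbb E[H-m^i_t]=H\rho^t,\qquad H-m^i_t\ge H(1-\alpha/H)^t.$$

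**Proof:** An update moves $m^i$ toward $1+\gamma m^{\bar\imath}$. Induction gives both $m^i_t\le1+\gamma m^{\bar\imath}_t$ and monotonicity. The expectation follows from linearity and symmetry. Finally, $H-\max_im^i_t$ is multiplied by at least $1-\alpha/H$ in each step. ∎

### 5.2 Proofs of the Main Results

#### 5.2.1 Proof of Theorem 3.1

Choose $b>0$ and $r^\circ$ so that each reward law dominates a multiple of Lebesgue measure on $[r^\circ(x,a)-b,\,r^\circ(x,a)+b]$. For each pair, also choose a next state of positive probability. These choices define a deterministic MDP, with Bellman optimality operator $\mathcal T$ and fixed point $Q^\circ$. Put $\zeta_0=\alpha b/4$ and $\zeta=\zeta_0/(4H^2)$.

Suppose that the coins alternate, the chosen next states occur, and all rewards are within $\zeta$ of $r^\circ$. Let $Y_t$ be the table produced by the $t$-th update, with $Y_{-1},Y_0$ the initial tables. Let $n_t=\|(Y_{t-1}-Y_t)_+\|$. The $t$-th update selects with $Y_{t-2}$ and evaluates with $Y_{t-1}$. Therefore, entrywise,
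$$\mathcal TY_{t-2}-\gamma n_{t-1}-\zeta\ \le\ \frac{Y_t-(1-\alpha)Y_{t-2}}{\alpha}\ \le\ \mathcal TY_{t-1}+\zeta.\tag{1}$$
Combining the lower bound at $t$ with the upper bound at $t-1$ cancels $\mathcal TY_{t-2}$ and gives
$$n_t\le(1-\alpha)n_{t-2}+\alpha\gamma n_{t-1}+2\alpha\zeta.$$
For $e_t=\|Y_t-Q^\circ\|$, inequality (1) also gives
$$e_t\le(1-\alpha/H)\max(e_{t-1},e_{t-2})+\alpha(n_{t-1}+\zeta).$$
Thus $n_t\le2H\zeta+o(1)$ and $e_t\le3H^2\zeta+o(1)$ as $t\to\infty$, uniformly over initial conditions.

Let $\mathcal K$ be the cube in which both tables are within $\zeta_0$ of $Q^\circ$. We have shown that, at some fixed time, the chain lies in $\mathcal K$ with probability bounded below uniformly over $\mathcal S$.

Now start in $\mathcal K$ and update table $i$ with the chosen next states. By Lemma 5.1(iii), the new table is $Q^\circ+\alpha(R-r^\circ)+E$, where $E$ is determined by the current tables and $\|E\|\le3\zeta_0$. Since $\alpha b=4\zeta_0$, its law dominates a fixed multiple of Lebesgue measure on $\{\|Q-Q^\circ\|\le\zeta_0\}$. Updating table 1 and then table 2 shows that $\mathfrak K^2(s,\cdot)$ dominates a fixed multiple of Lebesgue measure on $\mathcal K$, for all $s\in\mathcal K$.

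A power of $\mathfrak K$ therefore dominates one nonzero measure from every starting point. This is Doeblin's condition, which implies the theorem [9, Theorem 16.0.2]. ∎

#### 5.2.2 Proof of Theorem 3.2

Use the MDP of Subsection 4.1, and put $h=1/(1-\gamma^2)\in[H/2,H]$. Let $s$ have entries
$$Q^1(d,k)=-\Delta h,\qquad Q^2(y)=-\gamma\Delta h,\qquad Q^2(d,k)=1\qquad(1\le k\le K),$$
with all other entries zero. Let $s'$ be $s$ with the tables exchanged.

Consider an auxiliary run from $s$ in which table 1 always selects stop and table 2 always selects its best continuing action. The entries $Q^2(d,k)$ differ across $k$ only through their own reward noise. Hence the selections depend only on the coins and on the variables $U$ drawn at times with $I_t=2$. Given the selections, the run is affine in the rewards. The small rewards contribute at most $\Delta/4$ to any entry.

*Table 2.* Condition on the coins, and let $\lambda=(1-\alpha)^j$, where $j$ is the number of updates of table 2 so far. Up to an error of $\Delta/4$,
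$$Q^2_t(d,k)=\lambda-\Delta(1-\lambda)+Y_k,$$
where the $Y_k$ are independent and symmetric with variance $\alpha(1-\lambda^2)/(12(2-\alpha))$.

If $\lambda\ge1/2$, then $\lambda+Y_k>2\Delta$ with probability at least $1/2$. Otherwise the variance is at least $\alpha/32$, and the same event has probability at least $3/32$ by Paley–Zygmund. Thus, except with probability $(29/32)^K$,
$$\max_kQ^2_t(d,k)>\Delta/4\ge Q^2_t(d,\mathrm{stop}).\tag{2}$$

*Table 1.* Condition also on the variables $U$ drawn at times with $I_t=2$. Up to an error of $\Delta/4$,
$$Q^1_t(d,k)=-\Delta h+\sum_jc_jU_j,$$
where the sum is over the remaining independent uniform variables. Each $c_j$ lies in $[0,\alpha]$, because updates with fixed selections are monotone and nonexpansive. The sum $\sum_jc_j$ is the response to unit rewards at the continuing actions, so it is at most $h$.

By Hoeffding's inequality, $\sum_jc_jU_j\le\Delta h/4$ except with probability $\exp(-\Delta^2h/(8\alpha))\le e^{-H/9216}$. Thus, except with probability $Ke^{-H/9216}$,
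$$\max_kQ^1_t(d,k)\le-\Delta h/2<Q^1_t(d,\mathrm{stop}).\tag{3}$$

For small $c$ and large $H$, a union bound gives (2) and (3) for all $t\le e^{cH}$ with probability at least $0.95$. On this event the auxiliary run equals the true run. The function $\max_kQ^2(d,k)-\max_kQ^1(d,k)$, which is 2-Lipschitz, is then at least $\Delta h/2$. From $s'$, it is at most $-\Delta h/2$ with the same probability. Under any coupling, the two chains at time $t$ are therefore at distance at least $\Delta h/2$ with probability at least $0.9$. This proves both bounds. ∎

#### 5.2.3 Proof of Theorem 3.3

Put $L'=4L$ and $n=\lceil C(H/\alpha)\log(1/\alpha)\rceil$. We first show how an error bound improves itself. Suppose that, throughout a time interval starting at zero,
$$\max_i\|Q^i_t-Q^*\|\le e,\tag{4}$$
where $e\le2H$ is deterministic. Let $\lambda=\sqrt{H(1+e)}$, so that $e\le2\lambda$.

*Step 1: noise.* Let $\sigma_*(x,a)\le H$ be the standard deviation of $R_t(x,a)+\gamma V^*(X_t(x,a))$. By Lemma 5.1(iii), Lemma 5.2 applies with $\sigma=\sigma_*+4e$ and $b=2H$. We have $\alpha H^2L'\le1$. Outside the exceptional events of that lemma, it follows that
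$$|Q^i_t-\bar Q^i_t|\le\omega:=2\sqrt{\alpha L'}\,(\sigma_*+9\lambda).$$

Call $(x,a)$ *nearly optimal* if $Q^*(x,a)\ge V^*(x)-2e$. Under (4), every selected action is nearly optimal. For such a pair, $V^*(x)^2-Q^*(x,a)^2\le4He$. Expanding the square in the variance then gives
$$\sigma_*^2(x,a)\le\gamma P(V^*)^2(x,a)-V^*(x)^2+2H+4He.$$
Hence the function $\Psi=H^2(3+4e)-(V^*)^2$ satisfies $0\le\Psi\le4H\lambda^2$, and $\sigma_*^2(x,a)+\gamma P\Psi(x,a)\le\Psi(x)$ at nearly optimal pairs.

Define $F=2\sqrt{\alpha L'}\,(\Psi/\lambda+10\lambda H)$. Since $\sigma_*\le\lambda+\sigma_*^2/\lambda$ and $1+\gamma H=H$, we obtain
$$\omega(x,a)+\gamma PF(x,a)\le F(x)\quad\text{at nearly optimal pairs}.\tag{5}$$
Both $\|F\|$ and $\|\omega\|$ are at most $f:=28\sqrt{\alpha L'}\,\lambda H$.

*Step 2: the difference of the tables.* We claim that, entrywise,
$$|\bar Q^1_t-\bar Q^2_t|\le2\gamma PF+2H\rho^t.$$
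This holds at time zero. If it holds at $t$, then Lemma 5.1(i) and (5) give $|v^1_t-v^2_t|\le2F+2H\rho^t$. The recursion for the smooth parts then gives the claim at $t+1$. In particular, $\|Q^1_t-Q^2_t\|\le4f+2H\rho^t$.

*Step 3: the error.* By Lemma 5.1(ii),
$$\|\bar Q^i_{t+1}-Q^*\|\le\rho\|\bar Q^i_t-Q^*\|+\eta(5f+2H\rho^t).$$
Consequently, $\|Q^i_t-Q^*\|\le6fH+2H(1+t)\rho^{t-1}$. Since $f\ge\sqrt\alpha$ and $H\le1/\alpha$, for $t\ge n$ this is at most
$$7fH=B\sqrt{1+e},\qquad\text{where } B=196\sqrt{\alpha H^5L'}.$$

*Step 4: iteration.* The hypothesis ensures $B\le1/4$. Define $e_0=2H$ and $e_{j+1}=B\sqrt{1+e_j}\le B+e_j/8$. Then $e_J\le3B$ for some $J=O(\log(1/\alpha))$.

For $j=0,\dots,J-1$, apply Steps 1–3 on $[jn,Jn]$ with $e=e_j$, restarting the smooth parts at time $jn$. In Lemma 5.2, take $A_t$ to be the event (4) at time $t$. The bound $e_0$ always holds, and each application supplies the hypothesis of the next. The total failure probability is at most $4J^2nNe^{-L'}\le\delta$.

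This proves the bound at time $Jn$ for every initial condition. For $T\ge Jn$, apply it to the last $Jn$ steps. ∎

#### 5.2.4 Proof of Theorem 3.4

Use the MDP of Subsection 4.2. We choose $\kappa$ small, then $M\ge1/\kappa$ large, then $c_1$ small, and finally $H_0$ large. Constants in $O(\cdot)$ do not depend on $\kappa,M,c_1$. The symbol $o(\cdot)$ refers to $H\to\infty$ with these three fixed, uniformly in $\alpha$ and $T$. Each time $t_j$ below is at most $H/\eta$ times a constant depending on $\kappa$ and $M$. The times $t_1,t_2$ do not depend on $M$. Put
$$w=4\kappa^2\theta=4\kappa\Delta.$$

We also consider the *free run*. It uses the same samples and updates all entries, but each table must select its best continuing action at $d$. Steps 1–3 apply to both runs.

*Step 1: the noise of the continuing actions.* We have $Q^i_t(u_\pm)=\pm\beta m^i_t$, with $m^i_t$ as in Lemma 5.4. Let $\mathcal C$ be the event that $m^1,m^2\ge(1-\kappa^4/2)H$ at time $t_1/2$, and that each table is updated at least $H/\alpha$ times in $[t_1/2,t_1)$. This event depends only on the coins. By Lemma 5.4 and the Markov and Hoeffding inequalities, we can choose an even $t_1$ with $\mathbb P(\mathcal C)\ge0.99$.

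Let $\chi_t(k)$ be $0$ or $\pm1$ according as $X_t(d,k)$ is $y$ or $u_\pm$. Define $G^i_0(k)=0$ and
$$G^i_{t+1}(k)=G^i_t(k)+\alpha\mathbf 1_{\{I_t=i\}}\big(\gamma\beta m^{\bar\imath}_t\chi_t(k)-G^i_t(k)\big).$$
Fix $t$ and condition on the coins. The $2K$ variables $G^i_t(k)$ are then independent. Each is a sum of independent symmetric terms bounded by $\alpha\beta H$.

Let $\sigma^2=\alpha\beta^2H/2$ and $u=\sqrt{2\log K}$, so that $\sigma u=\theta$. Summing a geometric series shows that each variance is at most $(1+o(1))\sigma^2$. On $\mathcal C$ and for $t\ge t_1$, each standard deviation lies within a factor $1\pm\kappa^4$ of $\sigma$. Moreover,
$$u\,\alpha\beta H/\sigma=2\sqrt{\alpha H\log K}=o(1).$$

By Bernstein's inequality and symmetry, except with probability $2K^{-2}+2^{-K}$,
$$\max_k|G^i_t(k)|\le2\theta,\qquad \max_kG^i_t(k)\ge0.\tag{6}$$

On $\mathcal C$ and for $t\ge t_1$, let $Y^i_k$ be $G^i_t(k)$ divided by its standard deviation. Kolmogorov's bound gives $\mathbb P(Y^i_k>(1-\kappa^4)u)\ge K^{-1+\kappa^4}$. Bernstein's inequality shows that each of the four variables $\pm Y^i_k\pm\kappa^2Y^{\bar\imath}_k$ exceeds $(1+\kappa^4)u$ with probability at most $K^{-1-\kappa^4/2}$. Hence, except with probability $\exp(-K^{\kappa^4})+4K^{-\kappa^4/2}$,
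$$\max_kY^i_k\ge(1-\kappa^4)u,\qquad |Y^i_k|+\kappa^2|Y^{\bar\imath}_k|\le(1+\kappa^4)u\quad\text{for all }k.\tag{7}$$
Since $K^{\kappa^4/2}\ge T^2$, a union bound over $i$ and $t\le T$ costs $o(1)$.

*Step 2: the remaining noise.* The sequence $Q^i_t(d,k)-G^i_t(k)$ has target $\gamma v^i_t(y)(1-\chi_t(k)^2)$. Its smooth part does not depend on $k$, and we call it $p_i(t)$. Also put $q_i(t)=\bar Q^{\bar\imath}_t(y)$ and $s_i(t)=\bar Q^i_t(d,\mathrm{stop})$.

Let $A_t$ be the event that all entries at $d,y,z_1,z_2$ have magnitude at most $\min(1,\Lambda H)$ up to time $t$. On $A_t$, all ladder entries are $O(\Lambda H)$. Apply Lemma 5.2 with $L=3\log(KT)=O(\sqrt H/\kappa^4)$. Outside an event of probability $o(1)$, the following hold for all $t\le T$ for which $A_{t-1}$ holds.

- The sequences $Q^i(d,k)-G^i(k)$, the stop entries, and the entries at $y,z_1,z_2$ are within $w_0=O(\sqrt{\alpha L})=o(w)$ of their smooth parts.
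- The ladder entries are within $O(\Lambda H\sqrt{\alpha L})=o(\Lambda)$ of their smooth parts.

Let $\mathcal G$ be the event that these statements for both runs, $\mathcal C$, (6), and (7) all hold. Then $\mathbb P(\mathcal G)\ge0.99-o(1)$. We work on $\mathcal G$.

The pair $(\bar Q^i_t(z_2),\bar Q^{\bar\imath}_t(z_1))$, after subtracting $M\Lambda(1-\rho^t)$, satisfies Lemma 5.3 with zero initial values and forcing at most $w_0$. The stop action and $z_2$ have the same next state, so their smooth parts differ only through their mean rewards. Hence
$$s_i(t)=\Lambda(1-M\rho^t)+(M-1)\Lambda(1-\eta)^t+E_i(t),\tag{8}$$
where $E_i(t)=O(w_0H)$ and $E_i(t+1)-E_i(t)=O(\eta w_0)$. Further,
$$p_i(t+1)=(1-\eta)p_i(t)+\eta\gamma^2\big(q_i(t)+O(w_0)\big),\qquad q_i(t+1)=(1-\eta)q_i(t)+\eta\gamma v^{\bar\imath}_t(d).\tag{9}$$
Here $v^{\bar\imath}_t(d)$ is $s_i(t)+O(w_0)$ if table $\bar\imath$ stops, and $p_i(t)+O(\theta)$ if it continues.

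Since $\theta H\le M\Lambda$, these relations bound all entries at $d,y,z_1,z_2$ at time $t$ by $O(M\Lambda)$ whenever $A_{t-1}$ holds. We have $\Lambda\le\kappa c_1$, so this bound is below $\min(1,\Lambda H)$ for small $c_1$ and large $H$. By induction, $A_t$ holds for every $t\le T$.

*Step 3: the decision rule.* Let $t\ge t_1$, and let $k^i$ be the best continuing action of table $i$. It maximizes $G^i_t$ up to $2w_0$, so $Y^i_{k^i}\ge(1-2\kappa^4)u$. By (7), $|Y^{\bar\imath}_{k^i}|\le3\kappa^2u$. Therefore
$$|Q^i_t(d,k^i)-p_i(t)-\theta|\le w,\qquad |Q^{\bar\imath}_t(d,k^i)-p_{\bar\imath}(t)|\le w.\tag{10}$$
Define the *gap* $g_i(t)=Q^i_t(d,\mathrm{stop})-p_i(t)$. By (10), table $i$ continues if $g_i<\theta-w$ and stops if $g_i>\theta+w$.

Suppose that table $\bar\imath$ has continued at all earlier times. Lemma 5.3, applied to (9), first gives $p_i,q_i=O(\theta H)$. From $t_1$ on, (10) bounds the forcing by $w$. After a further $O((H/\eta)\log(1/\kappa))$ steps, $|p_i|,|q_i|\le2wH$. Let $t_2$ be $\lceil H/\eta\rceil$ steps later still. The second part of Lemma 5.3 gives, for $t\ge t_2$,
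$$p_i,q_i=O(\kappa\Lambda),\qquad q_i-p_i=O(w),\qquad p_i(t+1)-p_i(t)=O(\eta w).\tag{11}$$

Choose $M$ so that $M\rho^{t_2}\ge C/\kappa$, with $C$ large. Let $t_3$ and $t_4$ be the first times at which $M\rho^t\le2$ and $M\rho^t\le1/2$. Between them, the increments of $\Lambda(1-M\rho^t)$ lie in $[\eta\Delta/2,2\eta\Delta]$. For $t\ge t_2$, the second term of (8) is $o(w)$ and has increments $o(\eta w)$. Thus, for small $\kappa$ and as long as table $\bar\imath$ has always continued,
$$g_i<0\ \text{ on }[t_2,t_3],\qquad g_i>2\theta\ \text{ from } t_4\text{ on},\tag{12}$$
$$\tfrac14\eta\Delta(t'-t)-w\le g_i(t')-g_i(t)\le3\eta\Delta(t'-t)+w\qquad(t_3\le t\le t'\le t_4).\tag{13}$$

*Step 4: neither table stops early.* Consider the free run at times $t\le t_2$. The target of the stop entry is $\Lambda(1-\gamma M\rho^t+o(1))$, while the target of $Q^i(d,k)-G^i(k)$ is $O(\theta H)$. By the choice of $M$, the former is smaller. The two sequences are sums of their past targets with the same nonnegative weights. By (6), some continuing entry is therefore at least the stop entry, and ties favor continuing.

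Let $\tau_i$ be the first $t\ge t_3$ with $g_i(t)\ge\theta-w$ in the free run, capped at $t_4$. Put $\tau=\min(\tau_1,\tau_2)$. The preceding paragraph and (12) show that, on $\mathcal G$, the true run equals the free run up to time $\tau$. They also show that $\tau_i>t_3$ and $g_i(\tau_i)\ge\theta-w$ in the free run.

*Step 5: the two gaps are separated.* In this step we use the free run, and we do not condition on $\mathcal G$. The entry $Q^i(d,\mathrm{stop})$ depends only on the coins and on the reward signs that enter $Q^i(z_2)$ and $Q^{\bar\imath}(z_1)$. Given the coins, these sets of signs are disjoint for $i=1,2$. The sequences $p_1,p_2$ depend on neither set.

Condition on coins in $\mathcal C$, on all the variables $\chi$, and on the signs of set $i$. Then $\tau_i\in[t_3,t_4]$ is fixed, and $g_{\bar\imath}(\tau_i)$ is a constant plus a linear combination of at most $t_4$ independent signs. The coefficients lie in $[0,\alpha]$.

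The sum of these coefficients is half the response of the stop entry to unit rewards at $z_1,z_2$. Under unit rewards, both timer entries of table $\bar\imath$ equal $m^{\bar\imath}_t$. The response of the stop entry is then at least $m^{\bar\imath}_t-1\ge H/2$. By Cauchy–Schwarz, the standard deviation of $g_{\bar\imath}(\tau_i)$ is at least $H/(4\sqrt{t_4})$.

Since $t_4=O((H/\alpha)\log M)$, Berry–Esseen gives
$$\mathbb P\big(\mathcal C\cap\{\theta/2<g_{\bar\imath}(\tau_i)\le2\theta\}\big)=O\big(c_1\sqrt{\log M}\big)+o(1).$$
For small $c_1$, this is at most $0.01$. Remove these two events from $\mathcal G$. What remains has probability at least $0.9$, and we work on it from now on.

By symmetry, assume $\tau=\tau_1$. Since $g_2(\tau-1)<\theta-w$, inequality (13) gives $g_2(\tau)\le2\theta$. Hence $g_2(\tau)\le\theta/2$.

*Step 6: the latch holds.* We return to the true run and show by induction that table 2 always continues. Suppose it has done so before time $t\ge\tau$. Then (12) and (13) apply to $g_1$ up to time $t$. Since $\Delta>12w$, table 1 stops at every time in $[\tau+1/\eta,t]$.

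Put $a=(s_2-p_2)_+$ and $b=(s_2-q_2)_+$. From $t_3$ on, (8) gives $s_2=O(\Lambda)$, with increments at most $3\eta\Delta$. Hence (9) and (10) give, for an absolute constant $C'$ and at each time from $\tau$ on,
$$a_{\rm next}\le(1-\eta)a+\eta(b+C'\Delta),\qquad b_{\rm next}\le(1-\eta)b+\eta\big(a\mathbf 1_{\{\text{table 1 continues}\}}+C'\Delta\big).$$

Let $\Phi=\max(a-C'\Delta,\ b,\ C'\Delta)$. This quantity does not increase when table 1 stops, and it increases by at most $2C'\eta\Delta$ otherwise. Table 1 continues at most $\lceil1/\eta\rceil$ times in $[\tau,t]$. Step 5 and (11) give $\Phi(\tau)\le\theta/2+O(\Delta)$. Therefore
$$g_2(t)\le a(t)+w_0\le\theta/2+O(\Delta)<\theta-w$$
for small $\kappa$. Table 2 continues at time $t$, which completes the induction.

Let $t_5$ be the first time with $M\rho^t\le\kappa$. From $t_5+\lceil H/\eta\rceil$ on, relations (8)–(11) give
$$v^1(d),\ v^2(y)=\Lambda+O(\kappa\Lambda),\qquad v^2(d),\ v^1(y)=O(\kappa\Lambda).\tag{14}$$

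*Step 7: the ladder.* Put $t_6=t_5+2\lceil H/\eta\rceil$ and let $t\ge t_6$. By (14) and Step 2, at $\ell_j$ each table has a *high* exit, with entry at least $-j\Lambda/10+0.9\Lambda$. Its other exit has entry at most $-j\Lambda/10+0.1\Lambda$. The high exits of the two tables are different. Define
$$e_j(t)=\Big(\max_i\bar Q^i_t(\ell_j,\mathrm{pass})+j\Lambda/10-\Lambda/2\Big)_+.$$

If $e_j\le\Lambda/4$, both tables select their high exits, so $v^i(\ell_j)\le-j\Lambda/10+0.1\Lambda$. In all cases, a table selects either its high exit or pass, so
$$v^i(\ell_j)\le-j\Lambda/10+\Lambda/2+e_j+o(\Lambda).$$
Use the first bound when $e_j\le\Lambda/4$ and the second otherwise. Since $j\le H$, either case gives
$$\gamma v^i(\ell_j)+(j+1)\Lambda/10\le\Lambda/2+2e_j.$$

It follows that $e_{j+1}(t+1)\le(1-\eta)e_{j+1}(t)+2\eta e_j(t)$. Also $e_1=0$. Hence $\sum_j4^{-j}e_j$ contracts by the factor $1-\eta/2$ at each step. For $t\ge t_6+4H/\eta$, we obtain
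$$e_n(t)\le4^H\,O(\Lambda H)\,e^{-2H}=o(\Lambda).$$
Thus $Q^i_t(\ell_n,\mathrm{pass})\le-\Lambda H/20$ for both tables. On the other hand, $Q^*(\ell_n,\mathrm{pass})\ge0$, because always passing earns zero.

All rewards other than the exit rewards lie in $[-1,1]$ for small $c_1$. Divide every reward by $\max(1,\Lambda H/10)$. With zero initialization, this divides the whole trajectory by the same number. The error is then at least $\min(\Lambda H/20,1/2)$, where $\Lambda H=\kappa c_1\sqrt{\alpha H^5}$. Finally, $N=K+3n+7\le T^C$. ∎

#### 5.2.5 Proof of Corollary 3.5

(i) Apply Theorem 3.3 with $\alpha=c\epsilon^2/\big(H^5\log(NH/(\epsilon\delta))\big)$ and a small constant $c$.

(ii) Put $\bar T=\lfloor cH^6/\epsilon^2\rfloor$, which is at most $e^{\sqrt H}$ for large $H$. Let $N$ be the number of pairs in the example of Subsection 4.2 with $\bar T$ in place of $T$. This number does not depend on $\alpha$. Smaller examples can be padded with isolated absorbing states. Let $C$ be the constant of Theorem 3.4, enlarged if necessary. There are three cases.

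If $T<CH/\alpha$, use one absorbing state with reward one. By Lemma 5.4, the error is at least $He^{-2C}>\epsilon$.

If $T\ge CH/\alpha$ and $\alpha\le H^{-3}$, then $\alpha H^5\ge C\epsilon^2/c$. Theorem 3.4 gives an error above $\epsilon$ when $c$ is small.

If $T\ge CH/\alpha$ and $\alpha>H^{-3}$, take a state with one action and reward zero that moves, with equal probabilities, to absorbing states with rewards $+1$ and $-1$. Its true value is zero. By Lemma 5.4 and the Markov and Hoeffding inequalities, with probability at least $0.8$ we have $m^2_t\ge H/2$ for all $t\ge T/2$, and table 1 is updated at least $1/\alpha$ times in $[T/2,T)$. Given such coins, the entry of table 1 is a linear combination of fair signs with standard deviation $\Omega(\sqrt\alpha H)=\Omega(H^{-1/2})$. By Paley–Zygmund, its magnitude exceeds $\epsilon$ with conditional probability at least $3/16$. ∎

## 6 Discussion and Open Problems

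In the worst case, constant stepsize double Q-learning needs a factor $H^2$ more samples than Q-learning. The two tables can disagree by about $\sqrt{\alpha H^3}$, and the cross evaluation can lose that amount at each of $H$ steps. The disagreement sustains itself, which also explains the slow mixing. Our examples have action gaps tuned to the stepsize, so they are consistent with the asymptotic comparison on a fixed problem in [12].

**Open Problem 6.1.** The example in Theorem 3.4 has polynomially many actions at one state. This affects the upper bound only through a logarithm. What is the exponent of $H$ when the number of actions is bounded?

**Open Problem 6.2.** Does Theorem 3.1 hold without Assumption A? With discrete rewards, our argument still brings all initial conditions close to a common point, but it does not give a minorization there.

**Open Problem 6.3.** We treat synchronous sampling with a constant stepsize. Does the exponent six persist under decaying stepsizes, or when the samples come from a single trajectory?
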